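# Irregular optimal controls of the Cahn-Hilliard-Brinkman system under solenoidal box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal distributed controls of the three-dimensional Cahn-Hilliard-Brinkman system when the controls are solenoidal and lie between constant bounds $\mathbf v_{\min}<0<\mathbf v_{\max}$. The velocity is tracked with a positive weight, and the control weight lies in $(0,1]$. For smooth data, the usual pointwise projection formula would make the optimal controls Lipschitz in space. For any such bounds we construct a smooth solid torus and a smooth velocity target such that, at almost every time, every optimal control lies outside $H^1_{\rm loc}$, violates a prescribed interior modulus of continuity, and is discontinuous at a boundary point. No multiplier in $W^{1,1}$ restores the formula. On ellipsoids, in contrast, optimal controls belong to $H^1_{\rm loc}$ at almost every time.

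**Keywords:** distributed optimal control, solenoidal controls, box constraints, projection formula, counterexample to regularity.

## §1 Introduction

On a bounded smooth domain $\Omega\subset\mathbb R^3$, with $\Omega_T=\Omega\times(0,T)$ and all physical constants set to one, the controlled Cahn-Hilliard-Brinkman system reads

$$\begin{cases}\varphi_t+\nabla\cdot(\mathbf u\varphi)=\Delta\mu,\qquad \mu=-\Delta\varphi+f(\varphi)&\text{in }\Omega_T,\\ -\Delta\mathbf u+\mathbf u=-\nabla p-\varphi\nabla\mu+\mathbf v,\qquad\nabla\cdot\mathbf u=0&\text{in }\Omega_T,\\ \mathbf u=0,\quad\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\mu=0&\text{on }\partial\Omega\times(0,T),\\ \varphi(0)=\varphi_0&\text{in }\Omega.\end{cases}\tag{1}$$

Here $\varphi$ is the phase variable, $\mu$ the chemical potential, $\mathbf u$ the velocity, $p$ the pressure and $\mathbf v$ the control. Well-posedness was studied in [1]. Optimal control was treated by Li and You [2] and, for more general potentials, by Xiao and Pu [3]. Solenoidal controls for nonlocal models appear in [4, 5].

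Let $\mathbf H$ and $\mathbf V$ be the closures of the solenoidal fields of $C_0^\infty(\Omega)^3$ in $\mathbf L^2(\Omega)$ and $\mathbf H^1(\Omega)$. Thus $\mathbf H$ is the orthogonal complement of $\nabla H^1(\Omega)$. Put

$$Q=\{\mathbf a\in\mathbb R^3:\mathbf v_{\min}\le\mathbf a\le\mathbf v_{\max}\},\qquad K=\{\mathbf v\in\mathbf H:\mathbf v\in Q\text{ a.e.}\}.$$

We write $\Pi$ for the projection of $\mathbb R^3$ onto $Q$, which truncates each component, and $P$ for the projection of $\mathbf L^2(\Omega)$ onto $K$. The control problem of [3] is the following.

(**CP**) Minimize

$$\frac{\lambda_0}2\|\varphi-\varphi_{\Omega_T}\|^2_{L^2(\Omega_T)}+\frac{\lambda_1}2\|\varphi(T)-\varphi_\Omega\|^2_{L^2(\Omega)}+\frac{\lambda_2}2\|\mathbf u-\mathbf u_{\Omega_T}\|^2_{L^2(\Omega_T)}+\frac{\lambda_3}2\|\mathbf v\|^2_{L^2(\Omega_T)}$$

subject to (1) and $\mathbf v\in U_{ad}=\{\mathbf v\in L^2(0,T;\mathbf H):\mathbf v(t)\in K\text{ for a.e. }t\}$.

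The inclusion $U_{ad}\subset L^2(0,T;\mathbf H)$ is required in hypothesis $(H_2)$ and Remark 3.1 of [3]. Our assumptions are these.

$(H_1)$ $\lambda_0,\lambda_1\ge0$, $\lambda_2>0$ and $0<\lambda_3\le1$.

$(H_2)$ The bounds are constant, and $\mathbf v_{\min}<0<\mathbf v_{\max}$ componentwise.

$(H_3)$ $\varphi_0,\varphi_\Omega\in H^2(\Omega)$, $\partial_{\mathbf n}\varphi_0=0$ and $\varphi_{\Omega_T}\in L^\infty(0,T;L^2(\Omega))$.

$(H_4)$ $f\in C^3(\mathbb R)$, $|f''(t)|\le C(1+|t|)$, and $f$ has a primitive that is bounded below.

The first-order conditions of [3] say that an optimal control satisfies $\overline{\mathbf v}(t)=P(-\vartheta(t)/\lambda_3)$, where $\vartheta$ is the adjoint velocity. Remark 3.1 there passes to the pointwise formula

$$\overline{\mathbf v}=\Pi(-\vartheta/\lambda_3).\tag{2}$$

Formulas of this kind are the standard source of $H^1$ and Lipschitz regularity of optimal controls. Poiatti and Signori [5] pointed out, for a related problem, that such a formula is unavailable because the truncated field need not be solenoidal. One may still hope that the regularity survives, and that (2) holds once the gradient of a multiplier is added to its argument.

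Plasticity theory supports the first hope. If $Q$ is replaced by a ball, then $P\mathbf g$ is the stress of a scalar Hencky problem, for which interior $H^1$ regularity goes back to Seregin and to Bensoussan and Frehse (see [6, Section 4]). Babadjian, Giacomini and Mora [7] obtained interior $H^1$ regularity of the stress for smooth, positively curved yield surfaces. These results do not cover boxes.

We show that both hopes fail. Given the bounds and a modulus of continuity, we construct a $C^\infty$ domain with the following property. Under $(H_1)$–$(H_4)$ there is a $C^\infty$ target $\mathbf u_{\Omega_T}$ such that, for every optimal control and almost every $t$:

- $\overline{\mathbf v}(t)$ is not in $H^1$, and does not have the given modulus, near any point of a fixed interior segment;
- $\overline{\mathbf v}(t)$ is discontinuous at a fixed boundary point;
- no $\pi\in W^{1,1}(\Omega)$ satisfies $\overline{\mathbf v}(t)=\Pi(-\vartheta(t)/\lambda_3+\nabla\pi)$.

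We also prove interior $H^1$ regularity on ellipsoids. Thus the interior regularity of optimal controls depends on the shape of the smooth boundary.

The domain is a closed tube with a bottleneck, which is a minimal cut in the sense of Strang [8]. Tiny ripples on its wall force every field of maximal flux to oscillate inside the tube. The main difficulty is to show that a target of finite size produces exactly the maximal flux. For this we use a bounded barrier with saturated flux, an idea modelled on the capillary barriers of Concus and Finn [9].

Section 2 treats the projection $P$, and Section 3 applies the results to (**CP**).

## §2 The regularity of the projection

Assume $(H_2)$, and fix $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$.

**Definition 2.1.** Let $\Gamma\subset\Omega$ be a segment and $x_*\in\partial\Omega$. A field $\mathbf v\in K$ is *singular at* $(\Gamma,x_*)$ if the following hold for every open ball $B\subset\Omega$ that meets $\Gamma$.

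(S1) $\mathbf v\notin\mathbf H^1(B)$.

(S2) No representative of $\mathbf v$ satisfies $|\mathbf v(x)-\mathbf v(x')|\le C\omega(|x-x'|)$ in $B$, for any $C$.

(S3) No representative of $\mathbf v$ has a limit at $x_*$.

We begin with the construction of the domain. Write $\mathbf v_{\max}=(m_1,m_2,m_3)$. Multiplying $Q$ and $\mathbf g$ by a positive number multiplies $P\mathbf g$ by that number, so we may assume $m_1^2+m_2^2=1$. This affects only the threshold $M_*$ in Theorem 2.3. Use coordinates $(s,y,z)$ in the orthonormal frame

$$\mathbf e_s=(m_1,m_2,0),\qquad\mathbf e_y=(-m_2,m_1,0),\qquad\mathbf e_z=(0,0,1).$$

Subscripts $s,y,z$ denote components. Let $C_0=\max\{m_1/m_2,m_2/m_1\}$, and choose $r\in(0,1]$ with $\{|\mathbf a|\le r\}\subset Q$. Directly from the definition of $Q$,

$$\mathbf a\in Q\ \Longrightarrow\ |a_y|\le C_0(1-a_s),\tag{3}$$

$$a_s\ge1+C_0|a_y|,\quad|a_z|\le r\ \Longrightarrow\ \Pi\mathbf a=\mathbf e_s+a_z\mathbf e_z.\tag{4}$$

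For $k\ge1$ put $\ell_k=2^{-k-3}$ and $I_k=[z_k,z_k+\ell_k]$, where

$$(z_k,N_k,\alpha_k)=\begin{cases}(\ell_k,\ 1,\ r/2),&k\text{ odd},\\(\tfrac12+\ell_k,\ \ell_k^{-7},\ r\ell_k^4/2),&k\text{ even}.\end{cases}$$

The intervals $I_k$ are disjoint, and

$$z_k\alpha_k^2N_k\le\ell_k,\qquad\alpha_kN_k\ge r/2.\tag{5}$$

Choose an even $b_0\in C^\infty(\mathbb R)$ with $b_0(0)=0$, $b_0(1)\le\frac14$ and $b_0(\infty)=\infty$. On $[0,\infty)$ we require $b_0'$ to be nonnegative and to vanish exactly on the closed set $\{0,\frac12\}\cup\bigcup I_k$. Let $d_k>0$ be the distance from $b_0(I_k)$ to $\bigcup_{i\ne k}b_0(I_i)$.

Take nonnegative $\chi_k\in C_0^\infty(0,1)$ with disjoint supports and $\chi_k=1$ on $I_k$. For numbers $\varepsilon_k>0$ chosen below, set

$$b(z)=b_0(z)+\sum_k\varepsilon_k\int_0^{|z|}\chi_k,\qquad\delta_k=\varepsilon_k\ell_k,\qquad\sigma_k=\delta_k/N_k,\qquad\eta_k=2\alpha_k\varepsilon_k.$$

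Then $b$ is strictly increasing on $[0,\infty)$ and maps $I_k$ affinely onto an interval $J_k=[y_k,y_k+\delta_k]$. The distance from $J_k$ to the other $J_i$ is at least $d_k$. Let $J_k'=[y_k+\sigma_k/10,\ y_k+\delta_k-\sigma_k/10]$.

Fix a smooth $1$-periodic $\Theta:\mathbb R\to[0,1]$, not identically zero, that vanishes on $[0,1]\setminus[0.6,0.9]$. Define

$$V_k(t)=\alpha_k\Theta\Big(\frac{t-y_k}{\sigma_k}\Big)1_{J_k}(t),\qquad\psi(z)=b'(z)\sum_kV_k(b(z)).$$

Each $V_k$ is smooth and supported in $J_k'$. The function $\psi$ is odd, equals $\varepsilon_k\alpha_k\Theta(N_k(z-z_k)/\ell_k)$ on $I_k$, and vanishes outside $\bigcup\pm I_k$.

We let $\varepsilon_k\to0$ so fast that $b$ and $\psi$ are smooth, $b(1)\le\frac12$, $|\psi|,|\psi'|\le\frac18$, and

$$\eta_k\le\min\Big\{\frac14,\frac{d_k}{2C_0}\Big\},\qquad\eta_k^2\le\frac{\sigma_k}{20},\qquad\varepsilon_k\eta_k\|V_k'\|_\infty\le\frac14,\qquad\omega\Big(\frac{\sigma_k}2\Big)\le\frac{\alpha_k}k.\tag{6}$$

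This is possible because, for fixed $k$, both $\eta_k^2/\sigma_k$ and $\varepsilon_k\eta_k\|V_k'\|_\infty$ are constant multiples of $\varepsilon_k$.

Next choose three smooth functions:

- $Y$ is even and concave, with $Y(y)=2-|y|$ for $|y|\ge1$;
- $\tau$ is odd and supported in $[-1,1]$, with $\tau(s)=s$ for $|s|\le\frac14$ and $|\tau|,|\tau'|\le1$;
- $\kappa$ is even, nondecreasing on $[0,\infty)$, equal to $s^2$ for $|s|\le1$, and constant for $|s|\ge2$.

Set

$$G(s,y,z)=b(z)-Y(y)-\kappa(s)-\tau(s)\psi(z),\qquad D_s=\{(y,z):G(s,y,z)<0\}.$$

At a zero of $G$ with $|y|\ge1$ we have $|\partial_yG|=1$. At a zero with $|y|<1$ we have $b(z)\ge\frac78$, so $|z|>1$ and $\partial_zG\ne0$. Hence the $D_s$ form a smooth family of smooth topological discs, with $D_s=D_2$ for $|s|\ge2$. Since $G(-s,y,-z)=G(s,y,z)$, the area $|D_s|$ is smooth and even in $s$. Taking $\kappa(2)$ large, we therefore have

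$$|D_s|\le|D_0|+Cs^2,\qquad|D_0|\max_{\mathbf a\in Q}|\mathbf a|\le\frac r2|D_2|.\tag{7}$$

To close the tube, fix a smooth simple closed curve of length one in the plane $z=0$ that contains a segment of the $s$-axis centred at the origin. Dilate it by a large factor $L$. Let $s\in\mathbb R/L\mathbb Z$ be arclength, $\mathbf t$ the unit tangent and $y$ the normal coordinate in that plane. These tubular coordinates agree with the Cartesian ones on the straight part. Their volume factor is $j=1+O(1/L)$, and $\nabla s=\mathbf t/j$. Define

$$\Omega=\{G<0,\ |s|\le L/2\},\qquad\Gamma=\{s=0,\ y=b(\tfrac12)-2,\ |z|<\tfrac12\},\qquad x_*=(0,-2,0).$$

Then $\Omega$ is a smooth solid torus, $\Gamma\subset\Omega$ and $x_*\in\partial\Omega$. Until the end of the proof of Theorem 2.3, constants $c,C>0$ depend only on the choices made before the dilation.

For $\mathbf v\in K$, testing with functions of $s$ shows that the flux

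$$\mathcal F(\mathbf v)=\int_{D_s}\mathbf v\cdot\mathbf t\,dy\,dz$$

has the same value for almost every $s$. Letting $s\to0$ and using (3) and (7), we get

$$\mathcal F(\mathbf v)\le|D_0|,\qquad|\mathcal F(\mathbf v)|\le\frac r2|D_2|.\tag{8}$$

**Lemma 2.1.** *Let $|s|\le\eta_k$.*

*(a) If $Y(y)\in J_k'$, then $G<0$ for $|z|<z_k$ and $G>0$ for $|z|>z_k+\ell_k$.*

*(b) If $G=0$ and $|z|\in I_k$, then $|V_k(Y(y))b'(z)-\psi(z)|\le|s|/2$.*

*Proof.* Here $G=b(z)-Y-s^2-s\psi(z)$.

(a) If $|z|$ lies in no $I_i$, then $\psi(z)=0$ and $|b(z)-Y|\ge\sigma_k/10>s^2$. If $|z|\in I_i$ with $i\ne k$, then $|b(z)-Y|\ge d_k>|s^2+s\psi(z)|$. In both cases $G$ has the sign of $b(z)-Y$.

(b) We have $|b'(z)|=\varepsilon_k$ and $|\psi(z)|\le\eta_k/2$, so $|Y-b(z)|\le2\eta_k|s|$. Since $\psi(z)=V_k(b(z))b'(z)$, the claim follows from the third inequality in (6). □

We shall combine this lemma with the following identity, valid for $|s|\le\frac14$ and any number $W$:

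$$(\mathbf e_s+W\mathbf e_z)\cdot\nabla G=-2s+(Wb'-\psi)-sW\psi'.\tag{9}$$

**Theorem 2.1.** *On the domain just constructed, every $\mathbf v\in K$ with $\mathcal F(\mathbf v)=|D_0|$ is singular at $(\Gamma,x_*)$.*

*Proof.* For almost every $|s|\le1$ we have $\int_{D_s}(1-v_s)=|D_s|-|D_0|$. By (3) and (7),

$$\int_{D_s}\big(|1-v_s|+|v_y|\big)\,dy\,dz\le Cs^2.\tag{10}$$

Fix $k$, an open interval $I\subset(-z_k,z_k)$ and $0<h\le\eta_k$. By Lemma 2.1(a), the box $\mathcal B_k=(-h,h)\times(J_k'-2)\times I$ lies in $\Omega$. Let $\chi(z)$ be continuous, equal to $0$ to the left of $I$, affine on $I$, and equal to $1$ to the right of $I$. Put

$$\Psi=\Big(1-\frac{|s|}h\Big)_+\frac{V_k(y+2)-V_k(y+2+\sigma_k/2)}{\alpha_k}\,\chi(z),\qquad\mathbf w_k=\mathbf e_s+V_k(y+2)\mathbf e_z.$$

The two terms in the numerator have disjoint supports. Both supports lie in $J_k'-2$, where $Y(y)=y+2$. Moreover $|\Psi|\le1$, $|\partial_s\Psi|\le1/h$ and $|\partial_y\Psi|\le C/\sigma_k$.

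By Lemma 2.1 and (9), $|\mathbf w_k\cdot\mathbf n|\le3|s|$ on $\partial\Omega\cap\operatorname{supp}\Psi$. Since $\mathbf w_k$ is solenoidal, it follows that $|\int_\Omega\mathbf w_k\cdot\nabla\Psi|\le Ch^2$. Also $\int_\Omega\mathbf v\cdot\nabla\Psi=0$. Subtracting and using (10), we obtain

$$\Big|\int_\Omega v_z\partial_z\Psi\,dx-h\alpha_k\delta_k\int_0^1\Theta^2\Big|=\Big|\int_\Omega\big(v_z-V_k(y+2)\big)\partial_z\Psi\,dx\Big|\le Ch\Big(h+\frac{h^2}{\sigma_k}\Big).$$

Take $h=c_0\delta_k\sqrt{\alpha_k/N_k}$. Then $h^2/\sigma_k=c_0^2\alpha_k\delta_k$, and (5) gives $h\le c_0\sqrt{2/r}\,\alpha_k\delta_k$. For a small $c_0$ independent of $k$ and $I$, we conclude that $h\le\eta_k$ and $\int v_z\partial_z\Psi\ge ch\alpha_k\delta_k$.

Let $E_k=\{x\in\mathcal B_k:V_k(y+2)\ne0\}$. Translating $y$ in the second term of $\Psi$ gives

$$\int_{E_k}\Big|\mathbf v(x)-\mathbf v\Big(x-\frac{\sigma_k}2\mathbf e_y\Big)\Big|\,dx\ge c\alpha_kh\delta_k|I|,\qquad|E_k|\le2h\delta_k|I|.\tag{11}$$

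For $x\in E_k$, the segment from $x$ to $x-\frac{\sigma_k}2\mathbf e_y$ lies in $\mathcal B_k$. The integrand in (11) is at least $c\alpha_k/2$ on a set of positive measure.

For odd $k$, take $I=(-z_k,z_k)$. The boxes shrink to $x_*$ while $\alpha_k=r/2$, which proves (S3).

Now let $B$ meet $\Gamma$. There is a fixed interval $I\subset(-\frac12,\frac12)$ such that $\mathcal B_k\subset B$ for all large even $k$. A modulus $C\omega$ on $B$ would give $c\alpha_k/2\le C\alpha_k/k$ by (6), so (S2) holds. If $\mathbf v\in\mathbf H^1(B)$, then (11) and the Cauchy-Schwarz inequality give

$$\int_B|\partial_y\mathbf v|^2dx\ge c\,\frac{\alpha_k^2h\delta_k|I|}{\sigma_k^2}\ge c|I|\alpha_k^{5/2}N_k^{3/2}\ge c|I|\ell_k^{-1/2}.$$

The right-hand side is unbounded, which proves (S1). □

We next construct the barrier. Define

$$W(s,y)=\sum_k\Big(1-\frac{|s|}{\eta_k}\Big)_+V_k(Y(y)),\qquad\mathbf w=\mathbf e_s+W\mathbf e_z.$$

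Then $|W|\le r/2$, and $\mathbf w$ is solenoidal and continuous off the plane $s=0$. For $R\ge4$ let $Z=\Omega\cap\{|s|<R+3\}$, where $L$ is so large that $Z$ lies in the straight part of the tube.

**Theorem 2.2.** *On $\partial\Omega\cap\overline Z$ we have $s\,\mathbf w\cdot\mathbf n\le0$, with strict inequality for $0<|s|\le1$ and equality for $|s|\ge2$. Moreover, for every $\mathbf g\in W^{1,\infty}(Z)^3$ there is $\pi_*\in W^{1,1}(Z)$ such that*

$$\Pi(\mathbf g+\nabla\pi_*)=\mathbf w,\qquad|\pi_*|\le C_R\big(1+\|\mathbf g\|_{W^{1,\infty}(Z)}\big),$$

*where $C_R$ is independent of $L$ and $\mathbf g$.*

*Proof.* We first claim that $|Wb'-\psi|\le|s|$ at boundary points with $|s|\le\frac14$. By Lemma 2.1(a), the $k$-th term of $W$ can be nonzero at such a point only if $|z|\in I_k$ and $|s|\le\eta_k$. If these two conditions hold for some $k$, Lemma 2.1(b) gives

$$|Wb'-\psi|\le\frac{|s|}2+\frac{|s|}{\eta_k}|\psi|\le|s|.$$

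Otherwise $W=0$ and $|\psi|\le|s|/2$, because $|\psi|\le\eta_k/2$ on $\pm I_k$. This proves the claim, and (9) gives the required sign. For $|s|>\frac14$ we have $\mathbf w\cdot\nabla G=-\kappa'(s)-\tau'(s)\psi(z)$, which also has the required sign.

To construct $\pi_*$, set

$$\eta(t)=\inf_k\Big(\eta_k+\frac{\operatorname{dist}(t,J_k)}{2C_0}\Big),\qquad\zeta(s,y)=\max\Big\{-1,\min\Big\{1,\frac s{\eta(Y(y))}\Big\}\Big\}.$$

The function $\eta$ has Lipschitz constant at most $1/(2C_0)$ and equals $\eta_k$ on $J_k$, by (6). It vanishes only at $0$ and $b(\frac12)$, and there we put $\zeta=\operatorname{sgn}s$. Since $|Y'|\le1$,

$$C_0|\partial_y\zeta|\le\tfrac12\partial_s\zeta\quad\text{a.e.}\tag{12}$$

On $Z\cap\{|s|<\eta_k,\ Y\in J_k'\}$ we have $\partial_s\zeta=1/\eta_k$, and Lemma 2.1(a) gives $|z|\le\min\{1,2z_k\}$. Hence, by (5),

$$|z\partial_sW|\le\frac1{\eta_k},\qquad|z\partial_yW|\le\frac{2z_k\alpha_k\|\Theta'\|_\infty}{\sigma_k}=\frac{4\|\Theta'\|_\infty}{\eta_k}\cdot\frac{z_k\alpha_k^2N_k}{\ell_k}\le\frac C{\eta_k}.$$

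Outside these sets $\nabla W=0$ almost everywhere. Thus there is a constant $C_1$ with

$$|z|\big(|\partial_sW|+C_0|\partial_yW|\big)\le C_1\partial_s\zeta\quad\text{a.e. in }Z.\tag{13}$$

The functions $\zeta$ and $zW$ are bounded, and locally Lipschitz outside four lines. Their gradients are integrable on $Z$ by (12), (13) and $\int\partial_s\zeta\,ds=2$. So both belong to $W^{1,1}(Z)$.

Extend $\mathbf g$ to a Lipschitz field on $\mathbb R^3$ and put

$$\pi_*=zW+2C_1\zeta+C_2\big(1+\|\mathbf g\|_{W^{1,\infty}(Z)}\big)s-\int_0^zg_z(s,y,z')\,dz'.$$

Then $\mathbf a=\mathbf g+\nabla\pi_*$ has $a_z=W$. If $C_2$ is large in terms of $R$, then (12) and (13) give $a_s\ge1+C_0|a_y|$. The conclusion follows from (4). □

The next theorem gives an open set of Lipschitz fields whose projections have exactly the maximal flux.

**Theorem 2.3.** *One can choose $R$, $L$, a number $M_*$ and a solenoidal $\mathbf g_0\in C_0^\infty(\Omega)^3$ with the following property. If*

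$$M\ge M_*,\qquad\|\mathbf g-M\mathbf g_0\|_{W^{1,\infty}(\Omega)}\le M/R,\tag{14}$$

*then $\mathbf v=P\mathbf g$ satisfies $\mathcal F(\mathbf v)=|D_0|$, and no $\pi\in W^{1,1}(\Omega)$ satisfies $\mathbf v=\Pi(\mathbf g+\nabla\pi)$.*

*Proof.* We take $M_*=R$. The number $R$ is fixed in Step 3, and $L\ge R^2$ is then taken large in terms of $R$. The constants $C$ do not depend on $R$, $L$, $M$ or $\mathbf g$.

Choose $\gamma\in C_0^\infty(D_2)$ with $0\le\gamma\le1$ and $\int_{D_2}(1-\gamma)\le1/R$. On $\Omega'=\Omega\cap\{2<s<L-2\}$ let $\mathbf g_0=\gamma(y,z)\mathbf t$, which is solenoidal. Continue this field slightly into $\{|s|<2\}$ from both sides and cut it off. The resulting divergence has mean zero and compact support in the Lipschitz domain $\Omega\cap\{|s|<2\}$. By Bogovskii's theorem [10, Section III.3], it is the divergence of a smooth field with compact support in that domain, which we subtract. This defines $\mathbf g_0$, and its restriction to $Z$ is independent of $L$. For large $L$, (14) gives

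$$\|\mathbf g\|_{L^1(\Omega)}\le CML,\qquad\|\mathbf g-M\nabla s\|_{L^1(\Omega')}\le\frac{CML}R,\qquad\|\mathbf g\|_{L^\infty(\Omega')}\le CM.\tag{15}$$

*Step 1: approximate multipliers.* Let $\Phi(\mathbf a)=\max_{\mathbf c\in Q}(\mathbf a\cdot\mathbf c-\frac12|\mathbf c|^2)$. The maximum is attained at $\Pi\mathbf a$. The functional $\int\Phi$ is convex and continuous on $\mathbf L^2(\Omega)$, so Fenchel-Rockafellar duality [11, Chapter III] gives

$$\inf_{\pi\in H^1(\Omega)}\int_\Omega\Phi(\mathbf g+\nabla\pi)=\max_{\mathbf h\in K}\int_\Omega\Big(\mathbf g\cdot\mathbf h-\frac12|\mathbf h|^2\Big)=\int_\Omega\Big(\mathbf g\cdot\mathbf v-\frac12|\mathbf v|^2\Big).$$

Take a minimizing sequence $\pi_n$ and put

$$\mathbf a_n=\mathbf g+\nabla\pi_n,\qquad e_n=\Phi(\mathbf a_n)-\mathbf a_n\cdot\mathbf v+\tfrac12|\mathbf v|^2.$$

Then $e_n\ge0$ and $\int e_n\to0$, and we may assume $\int e_n\le1$. Since $\Phi(\mathbf a)\ge r|\mathbf a|-1$,

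$$r|\mathbf a_n|\le\mathbf v\cdot\mathbf a_n+1+e_n.\tag{16}$$

Being bounded, $\mathbf v$ is orthogonal to the gradient of every function in $W^{1,1}(\Omega)$. Below we use no regularity of $\pi_n$ beyond $W^{1,1}$.

*Step 2: the multiplier rises across the bottleneck.* Put $\tilde\pi_n=\pi_n+Ms$ on $\Omega'$, and let $\hat\pi_n(s)$ be its mean over $D_2$. Integrating (16) and using (15), we find

$$\int_\Omega|\mathbf a_n|+\int_{\Omega'}|\nabla\tilde\pi_n|\le CML.$$

Let $\chi(s)\in[0,1]$ vanish outside $(2,L-2)$, equal $1$ on $[R,L-R]$, and satisfy $|\chi'|\le2/R$. By (15), (16) and $M\ge R$,

$$r\int\chi|\nabla\tilde\pi_n|\le\int\chi\,\mathbf v\cdot\nabla\tilde\pi_n+\frac{CML}R.$$

Moreover,

$$\int\chi\,\mathbf v\cdot\nabla\tilde\pi_n=\mathcal F(\mathbf v)\int\chi\hat\pi_n'\,ds-\int(\tilde\pi_n-\hat\pi_n)\,\mathbf v\cdot\nabla\chi.$$

By (8), the first term on the right is at most $\frac r2\int\chi|\nabla\tilde\pi_n|$. By Poincaré's inequality in $D_2$, the second is at most $CML/R$. Therefore

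$$\int_{\Omega\cap\{R<s<L-R\}}|\nabla\tilde\pi_n|\le\frac{CML}R.$$

Add constants so that $\hat\pi_n(R)=ML/2$. Then $|\hat\pi_n-ML/2|\le CML/R$ on $[R,L-R]$. Let $Z_\pm=Z\cap\{R<\pm s<R+3\}$, and note that $Z_-$ corresponds to $L-R-3<s<L-R$. Poincaré's inequality and $L\ge R^2$ give

$$\Big\|\pi_n\mp\frac{ML}2\Big\|_{L^1(Z_\pm)}\le\frac{CML}R.\tag{17}$$

In particular $\pi_n$ is bounded in $W^{1,1}(\Omega)$. Along a subsequence, $\pi_n\to\pi_\infty$ in $L^1(\Omega)$ and almost everywhere.

*Step 3: pointwise bounds by De Giorgi's iteration.* Let $\chi(s)\in[0,1]$ be a Lipschitz cutoff supported in $\overline{Z_-}$, and let $t\in\mathbb R$. Multiply (16) by $\chi1_{\{\pi_n>t\}}$ and integrate by parts. Using the last bound in (15), we get

$$r\int\chi|\nabla(\pi_n-t)_+|\le C\int|\chi'|(\pi_n-t)_++CM\,|\{\chi>0,\ \pi_n>t\}|+\int e_n.$$

Sobolev's inequality and Fatou's lemma yield

$$\|\chi(\pi_\infty-t)_+\|_{L^{3/2}}\le C\int|\chi'|(\pi_\infty-t)_++CM\,|\{\chi>0,\ \pi_\infty\ge t\}|.\tag{18}$$

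For $i\ge0$ define

$$Z^i=Z\cap\big\{|s+R+\tfrac32|<\tfrac12+2^{-i}\big\},\qquad t_i=-(1+2^{-i})\frac{ML}4,\qquad X_i=\frac1{ML}\int_{Z^i}(\pi_\infty-t_i)_+.$$

Then $|Z^i\cap\{\pi_\infty\ge t_{i+1}\}|\le2^{i+3}X_i$. Apply (18) with $t=t_{i+1}$ and a cutoff between $Z^{i+1}$ and $Z^i$. Hölder's inequality gives

$$X_{i+1}\le C\,2^{4i/3}X_i^{4/3}.$$

By (17), $X_0\le C/R$. We fix $R$ so large that induction gives $X_i\le16^{-i}X_0$. The same argument applies to $(t-\pi_n)_+$ on $Z_+$. Hence

$$\pm\pi_\infty\ge ML/4\quad\text{a.e. in }Z\cap\{R+1<\pm s<R+2\}.\tag{19}$$

*Step 4: comparison with the barrier.* Let $\pi_*$ be given by Theorem 2.2. It is bounded by $M$ times a constant depending on $R$ but not on $L$. We fix $L$ so large that $|\pi_*|\le ML/4-1$. By (19), the functions

$$\beta_n=\min\{1,(\pi_n-\pi_*)_+\}\in W^{1,1}(Z)$$

converge almost everywhere to $1$ on $\{R+1<s<R+2\}$ and to $0$ on $\{R+1<-s<R+2\}$.

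Put $\mathbf a_*=\mathbf g+\nabla\pi_*$. Since $\mathbf w=\Pi\mathbf a_*$, we have $(\mathbf a_*-\mathbf w)\cdot(\mathbf v-\mathbf w)\le0$. Combining this with $\Phi(\mathbf a_n)\ge\mathbf a_n\cdot\mathbf w-\frac12|\mathbf w|^2$ gives

$$(\mathbf v-\mathbf w)\cdot\nabla(\pi_n-\pi_*)\ge\tfrac12|\mathbf v-\mathbf w|^2-e_n.\tag{20}$$

Now let $\chi(s)=\min\{1,(R+2-|s|)_+\}$. Then

$$\int_Z\chi\,\mathbf v\cdot\nabla\beta_n=-\int_Z\chi'v_s\beta_n=\mathcal F(\mathbf v)+o(1).$$

The Gauss-Green formula holds for $\mathbf w$ and $W^{1,1}$ functions, by mollification of $\mathbf w$, because $\mathbf w$ is bounded and continuous at almost every boundary point. Let $\Sigma=\partial\Omega\cap\{|s|<2\}$. We have $\int_{\Sigma\cap\{s>0\}}\mathbf w\cdot\mathbf n=|D_0|-|D_2|$, so the sign condition in Theorem 2.2 gives

$$\int_Z\chi\,\mathbf w\cdot\nabla\beta_n=|D_2|+\int_\Sigma\beta_n\mathbf w\cdot\mathbf n+o(1)=|D_0|+\int_\Sigma|\beta_n-1_{\{s>0\}}|\,|\mathbf w\cdot\mathbf n|+o(1).$$

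Subtracting the last two identities and using (20), we arrive at

$$\frac12\int_{\{0<\beta_n<1\}}\chi|\mathbf v-\mathbf w|^2+\int_\Sigma|\beta_n-1_{\{s>0\}}|\,|\mathbf w\cdot\mathbf n|\le\mathcal F(\mathbf v)-|D_0|+o(1).\tag{21}$$

Together with (8), this proves $\mathcal F(\mathbf v)=|D_0|$.

*Step 5: there is no multiplier in $W^{1,1}$.* Suppose $\mathbf v=\Pi(\mathbf g+\nabla\pi)$ with $\pi\in W^{1,1}(\Omega)$. Steps 2–4 then apply to the constant sequence $\pi_n=\pi$, with $e_n=0$. Both integrals in (21) vanish for the corresponding function $\beta$.

On $\{0<\beta<1,\ |s|<1\}$ we thus have $v_z=W$, which lies strictly between the bounds. There $g_z+\partial_z\pi=W=g_z+\partial_z\pi_*$. Hence $\partial_z\beta=0$ almost everywhere in $\Omega\cap\{|s|<1\}$.

By the strict inequality in Theorem 2.2, the trace of $\beta$ on $\partial\Omega\cap\{|s|<1\}$ is $1_{\{s>0\}}$. Integration in $z$ gives $\beta=1_{\{s>0\}}$ in $\Omega\cap\{|s|<1\}$. This contradicts $\beta\in W^{1,1}(Z)$. □

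The failure of interior $H^1$ regularity cannot occur on an ellipsoid. To show this, we apply the resolvent method of Brezis and Stampacchia [12] to the classical operator whose eigenfunctions are the orthogonal polynomials on a ball [13].

**Theorem 2.4.** *Assume $(H_2)$, and let $\Omega=\{x:x\cdot S^{-1}x<1\}$ with $S$ symmetric positive definite. If $\mathbf g\in\mathbf H^1(\Omega)$, then $P\mathbf g\in\mathbf H^1_{\rm loc}(\Omega)$ and*

$$\int_\Omega(1-x\cdot S^{-1}x)\,|\nabla P\mathbf g|^2dx\le C_S\int_\Omega|\nabla\mathbf g|^2dx.$$

*Proof.* The matrix $A(x)=S-x\otimes x$ satisfies $(1-x\cdot S^{-1}x)S\le A\le S$, and $A\mathbf n=0$ on $\partial\Omega$. Put

$$\mathcal E(\mathbf h,\mathbf k)=\sum_i\int_\Omega A\nabla h_i\cdot\nabla k_i\,dx.$$

Let $\mathcal D\subset\mathbf L^2\cap\mathbf H^1_{\rm loc}$ be the closure of $\mathbf H^1(\Omega)$ in the norm $(\|\mathbf h\|_{L^2}^2+\mathcal E(\mathbf h,\mathbf h))^{1/2}$. With $\Lambda=x\cdot\nabla$, the associated operator is

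$$\mathcal L=\nabla\cdot(A\nabla)=S:\nabla^2-\Lambda^2-3\Lambda.$$

For $\mathbf h\in\mathcal D$ and polynomial $\mathbf k$ we have $\mathcal E(\mathbf h,\mathbf k)=-(\mathbf h,\mathcal L\mathbf k)$. Since $\Lambda\partial_i=\partial_i(\Lambda-1)$, the operator $\mathcal L$ preserves the space of gradients of polynomials of degree at most $n$. For $\epsilon>0$, the operator $1-\epsilon\mathcal L$ is injective on this finite-dimensional space, and hence bijective.

Let $\mathbf v=P\mathbf g$, and let $\mathbf v_\epsilon$ minimize $\|\mathbf h-\mathbf v\|_{L^2}^2+\epsilon\mathcal E(\mathbf h,\mathbf h)$ over $\mathcal D$. Then $\mathbf v_\epsilon\to\mathbf v$ in $\mathbf L^2$ as $\epsilon\to0$, and

$$\epsilon\mathcal E(\mathbf v_\epsilon,\mathbf k)=(\mathbf v-\mathbf v_\epsilon,\mathbf k)\qquad\forall\,\mathbf k\in\mathcal D.$$

Truncation by $\Pi$ preserves $\mathcal D$ and does not increase the functional, so $\mathbf v_\epsilon\in Q$ almost everywhere. If $\mathbf k$ is the gradient of a polynomial, then $(\mathbf v_\epsilon,(1-\epsilon\mathcal L)\mathbf k)=(\mathbf v,\mathbf k)=0$. Thus $\mathbf v_\epsilon$ is orthogonal to all polynomial gradients, and $\mathbf v_\epsilon\in K$ by density.

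The projection inequality now gives

$$\epsilon\mathcal E(\mathbf v_\epsilon,\mathbf g)=(\mathbf v-\mathbf v_\epsilon,\mathbf g)\ge(\mathbf v-\mathbf v_\epsilon,\mathbf v)\ge(\mathbf v-\mathbf v_\epsilon,\mathbf v_\epsilon)=\epsilon\mathcal E(\mathbf v_\epsilon,\mathbf v_\epsilon).$$

Hence $\mathcal E(\mathbf v_\epsilon,\mathbf v_\epsilon)\le\mathcal E(\mathbf g,\mathbf g)$, and the result follows by lower semicontinuity. □

## §3 The regularity of optimal controls

Assume $(H_1)$–$(H_4)$ and $\mathbf u_{\Omega_T}\in L^2(0,T;\mathbf L^2(\Omega))$. Write $H_N^2=\{\phi\in H^2(\Omega):\partial_{\mathbf n}\phi=0\}$. We use the following results of [3, Theorems 3.1, 3.6 and 3.7, and inequality (50)].

Problem (**CP**) has a solution, and $\varphi$ is bounded in $L^\infty(0,T;H^2(\Omega))$ uniformly over $U_{ad}$. For an optimal control $\overline{\mathbf v}$ with state $(\overline\varphi,\overline{\mathbf u},\overline\mu)$, there are

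$$\rho\in L^2(0,T;H_N^2)\cap H^1(0,T;(H_N^2)^*),\qquad\vartheta\in L^2(0,T;\mathbf V),\qquad\xi\in L^2(\Omega_T)$$

that solve weakly, with Neumann conditions for $\rho$ and $\xi$,

$$\begin{cases}-\rho_t-\nabla\cdot(\overline{\mathbf u}\rho)+\nabla\cdot(\vartheta\overline\mu)-\Delta\xi+f'(\overline\varphi)\xi=\lambda_0(\overline\varphi-\varphi_{\Omega_T}),\\ \xi=-\Delta\rho-\vartheta\cdot\nabla\overline\varphi,\\ -\Delta\vartheta+\vartheta=-\nabla q+\overline\varphi\nabla\rho+\lambda_2(\overline{\mathbf u}-\mathbf u_{\Omega_T}),\\ \rho(T)=\lambda_1(\overline\varphi(T)-\varphi_\Omega).\end{cases}\tag{22}$$

Moreover $\int_{\Omega_T}(\vartheta+\lambda_3\overline{\mathbf v})\cdot(\mathbf v-\overline{\mathbf v})\ge0$ for all $\mathbf v\in U_{ad}$. Since the constraint acts separately at each time, this means

$$\overline{\mathbf v}(t)=P\big(-\vartheta(t)/\lambda_3\big)\quad\text{for a.e. }t.\tag{23}$$

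We can now state the main result.

**Theorem 3.1.** *Let the bounds satisfy $(H_2)$, and let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(0+)=0$. There are a bounded $C^\infty$ domain $\Omega$, an open segment $\Gamma\subset\Omega$ and a point $x_*\in\partial\Omega$ with the following property.*

*For any $T>0$ and any $\lambda_0,\lambda_1,\lambda_2,f,\varphi_0,\varphi_\Omega,\varphi_{\Omega_T}$ as in $(H_1)$, $(H_3)$ and $(H_4)$, there is a solenoidal target $\mathbf u_{\Omega_T}\in C^\infty(\overline{\Omega_T})^3$ such that, for every $\lambda_3\in(0,1]$, every optimal control $\overline{\mathbf v}$ of* (**CP**) *and almost every $t\in(0,T)$:*

*(i) $\vartheta(t)$ is Lipschitz on $\overline\Omega$;*

*(ii) $\overline{\mathbf v}(t)$ is singular at $(\Gamma,x_*)$, and in particular does not belong to $\mathbf H^1_{\rm loc}(\Omega)$;*

*(iii) no $\pi\in W^{1,1}(\Omega)$ satisfies $\overline{\mathbf v}(t)=\Pi(-\vartheta(t)/\lambda_3+\nabla\pi)$.*

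*Proof.* Take $\Omega$, $\mathbf g_0$, $R$ and $M_*$ from Theorem 2.3. For $M_0,\nu\ge1$ put

$$\mathbf u_{\Omega_T}=M(t)(\mathbf g_0-\Delta\mathbf g_0),\qquad M(t)=M_0e^{\nu(T-t)}.$$

In this proof $C$ may depend on the domain and the fixed data, but not on $M_0$, $\nu$, $\lambda_3$ or $\overline{\mathbf v}$.

The bound on $\overline\varphi$ and the Brinkman equation give

$$\|\overline\varphi(t)\|_{H^2}+\|\overline\mu(t)\|_{L^2}+\|\overline{\mathbf u}(t)\|_{H^1}\le C.$$

By (22), the field $\vartheta+\lambda_2M\mathbf g_0\in\mathbf V$ solves the Brinkman system with force $\lambda_2\overline{\mathbf u}-\rho\nabla\overline\varphi$. We use the $W^{2,4}$ estimate for the Stokes system [10, Section IV.6] and the embeddings $W^{2,4}\subset W^{1,\infty}$ and $H^{5/4}\subset L^{12}$. They give

$$\|\vartheta+\lambda_2M\mathbf g_0\|_{W^{1,\infty}}\le C\big(1+\|\rho\|_{L^{12}}\|\nabla\overline\varphi\|_{L^6}\big)\le C\big(1+\|\rho\|_{H^{5/4}}\big).\tag{24}$$

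Eliminating $\xi$ from (22), we obtain $-\langle\rho_t,\phi\rangle+(\Delta\rho,\Delta\phi)=\langle\mathcal R,\phi\rangle$ for $\phi\in H_N^2$, where

$$\begin{aligned}\langle\mathcal R,\phi\rangle={}&(\vartheta\overline\mu-\overline{\mathbf u}\rho,\nabla\phi)-\big(\nabla\rho,\nabla(f'(\overline\varphi)\phi)\big)\\&+\big(\vartheta\cdot\nabla\overline\varphi,\ f'(\overline\varphi)\phi-\Delta\phi\big)+\lambda_0(\overline\varphi-\varphi_{\Omega_T},\phi).\end{aligned}$$

Hölder's inequality and (24) yield

$$\|\mathcal R\|_{(H_N^2)^*}\le C\big(1+\|\rho\|_{H^1}+\|\vartheta\|_{H^1}\big)\le C\big(M+\|\rho\|_{H^{5/4}}\big).$$

For the Neumann Laplacian, the domain of $(1-\Delta)^{5/8}$ is $H^{5/4}(\Omega)$. By the spectral theorem, for $0<t\le T$ the operator $e^{-t\Delta^2}$ is uniformly bounded on $H^{5/4}$, and it maps $(H_N^2)^*$ into $H^{5/4}$ with norm at most $Ct^{-13/16}$. Also

$$\int_t^T(t'-t)^{-13/16}M(t')\,dt'\le C\nu^{-3/16}M(t).$$

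Duhamel's formula therefore gives

$$\|\rho(t)\|_{H^{5/4}}\le C\big(1+\nu^{-3/16}M(t)\big)+C\int_t^T(t'-t)^{-13/16}\|\rho(t')\|_{H^{5/4}}\,dt'.$$

The first term on the right is nondecreasing in $T-t$. By the singular Gronwall lemma [14, Lemma 7.1.1], $\|\rho(t)\|_{H^{5/4}}$ is bounded by a constant multiple of that term. Returning to (24), we find

$$\|\vartheta(t)+\lambda_2M(t)\mathbf g_0\|_{W^{1,\infty}}\le C\big(M_0^{-1}+\nu^{-3/16}\big)M(t).$$

This proves (i). Choose $\nu$ and $M_0$ so large that the right-hand side is at most $\lambda_2M(t)/R$ and $\lambda_2M_0\ge M_*$. Then, for every $\lambda_3\in(0,1]$, the field $\mathbf g=-\vartheta(t)/\lambda_3$ satisfies (14) with $\lambda_2M(t)/\lambda_3$ in place of $M$. Assertions (ii) and (iii) follow from (23) and Theorems 2.1 and 2.3. □

**Theorem 3.2.** *Let $\Omega$ be an ellipsoid, assume $(H_1)$–$(H_4)$, and let $\mathbf u_{\Omega_T}\in L^2(0,T;\mathbf L^2(\Omega))$. Then every optimal control belongs to $L^2(0,T;\mathbf H^1_{\rm loc}(\Omega))$.*

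*Proof.* Apply Theorem 2.4 to (23) and integrate in time, using $\vartheta\in L^2(0,T;\mathbf V)$. □

**Remark 3.1.**

(1) The optimality condition (23) of [3] is unaffected by Theorem 3.1, but it cannot be improved to (2), even with a $W^{1,1}$ multiplier. If the controls are not required to be solenoidal, then (2) does hold, and the same data give optimal controls that are Lipschitz in space. The singularities therefore come from the combination of the two constraints.

(2) The proof uses only (22) and (23), so it applies to every solution of the first-order conditions. Adding to the target a field of norm at most one in $L^\infty(0,T;\mathbf L^4(\Omega))$ changes only the constants. Hence the conclusions of Theorem 3.1 hold on a nonempty open set of targets in that space.

(3) With $\omega(t)=1/\log(e+1/t)$, the optimal controls are not Hölder continuous near $\Gamma$ for any exponent. We do not know whether they can be discontinuous at an interior point, or whether such examples exist on simply connected domains.
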